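\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PG}{\mathcal{P}_{\mathcal{G}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fat}{\operatorname{fat}}

\begin{document}

\title{Rademacher Complexity of Multi-category Margin Classifiers\\ with Dependent Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guaranteed risks for $C$-category margin classifiers are usually derived for $C$ unrelated classes of scores whose fat-shattering dimensions grow at most as $K\epsilon^{-d}$. We ask what takes the place of $C$ when the scores are tied by linear or convex constraints, as with a low-rank output layer. For $d>2$ and every symmetric convex constraint on centred scores, the answer is an effective number of categories, a weak form of the $d$-summing norm raised to the power $d$. It determines the worst-case Rademacher complexity within a factor $\ln^{1/d}(C)$, and within a constant as soon as it exceeds a fixed power of $C$. For scores of rank $D\geqslant\ln C$, the behavior changes at $d=2$. Up to this value, the rank replaces $C$, apart from logarithms. Beyond it, the largest Rademacher complexity at margin $\gamma$ and sample size $m$ has the exact order $\min\{\gamma,(K\min(C,D^{d/2})\ln(C)/m)^{1/d}\}$, provided $K\gamma^{-d}$ exceeds a multiple of $\ln C$. Thus, lowering the rank brings no worst-case gain until it falls below $C^{2/d}$.
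\end{abstract}

\section{Introduction}\label{sec:intro}

A margin classifier computes one score per category and selects the largest. Its generalization performance can be studied under a single assumption: the fat-shattering dimension of each class of scores is at most $K\epsilon^{-d}$ at scale $\epsilon$. In this setting, the linear dependency on the number $C$ of categories \cite{KMS14} was made sublinear by Guermeur \cite{Gue17}. Musayeva, Lauer and Guermeur \cite{MLG18} reduced it to $\sqrt C$, up to logarithms, and Foster and Rakhlin \cite{FR19} obtained the same factor for all losses that are Lipschitz in the supremum norm. Decompositions at the level of the fat-shattering dimension, proposed at the end of \cite{MLG18}, have since been given with a factor $C$ times a squared logarithm \cite{Mus20,AK24}.

All these results treat the class of score vectors as the product of its components. Yet with many categories, the scores are seldom free. A label embedding or an output code confines them to a subspace of dimension $D\ll C$, and ordered categories may be required to have slowly varying scores. Such dependencies have been exploited for specific models, through norms that couple the weight vectors \cite{LDBK15} or through factor graphs \cite{CKMY16}. To our knowledge, the following question has not been considered: \emph{if the assumption on each score is left unchanged, but the score vector obeys a constraint, how many categories does one pay for?} For a subspace, the natural guess is $D$. On the other hand, covering $O(D)$ suitable scores separately requires the scale $\epsilon/\sqrt D$, and yields only $D^{1+d/2}$.

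We show that the guess is right, up to logarithms, exactly when $d\leqslant2$. When $d>2$, two subspaces of the same dimension can behave like $D$ and like $D^{d/2}$ free categories. We identify the quantity that separates them, define it for every symmetric convex constraint, and bound the Rademacher complexity from both sides in terms of it. For $d>2$, these bounds contain no logarithm of the sample size, of the margin or of the range of the scores.

Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:decomposition} defines the effective number of categories and states a decomposition result and its converse, which are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Section~\ref{sec:rademacher} deduces the bounds on the Rademacher complexity, and Section~\ref{sec:conclusions} lists the gaps that remain. The results taken from the literature and two lemmas are gathered in Appendix~\ref{app:technical}.

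\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, and $(e_k)$ is the canonical basis of $\R^C$. The letters $a,A$ denote positive constants that depend at most on $d$ and may change between occurrences. We write $X\lesssim Y$ for $X\leqslant AY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. The $\sigma_i$ are independent uniform signs.

\section{Theoretical Framework}\label{sec:framework}

Let $C\geqslant3$, and let $\G$ be a uniformly bounded class of functions $g=(g_k)_{k\in[C]}$ from a description space $\mathcal X$ into $\R^C$. Its component classes are $\G_k=\{g_k:g\in\G\}$. We do not assume that $\G$ is their product. The usual measurability conditions are taken for granted.

\begin{definition}[Margin functions]
For $(x,y)\in\mathcal X\times[C]$ and $\gamma\in(0,1]$, let
$$f_g(x,y)=\tfrac12\Big(g_y(x)-\max_{k\neq y}g_k(x)\Big),\qquad f_{g,\gamma}=\max(0,\min(\gamma,f_g)).$$
As $g$ ranges over $\G$, these functions form the classes $\F_\G$ and $\F_{\G,\gamma}$.
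\end{definition}

\begin{definition}[Capacity measures]
Let $\F$ be a class of real-valued functions. Its empirical Rademacher complexity on $z_1,\dots,z_m$ is $\hat R_m(\F)=\E\sup_{f\in\F}\frac1m\sum_i\sigma_if(z_i)$, and $R_m(\F)$ is the expectation of this quantity over an $m$-sample drawn from a probability measure $P$. The covering number $\N(\epsilon,\F,\rho)$ is the least number of closed balls of radius $\epsilon$ that cover $\F$ in the pseudo-metric $\rho$. The class $\epsilon$-shatters $z_1,\dots,z_n$ if there are reals $v_i$ such that, for every $s\in\{-1,1\}^n$, some $f\in\F$ satisfies $s_i(f(z_i)-v_i)\geqslant\epsilon$ for all $i$. The largest such $n$ is the fat-shattering dimension $\fat_\epsilon(\F)$.
\end{definition}

This dimension is unchanged when a fixed function is added to the class, and it does not increase under truncation. In particular, $\fat_\epsilon(\F_{\G,\gamma})\leqslant\fat_\epsilon(\F_\G)$.

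With probability at least $1-\delta$, the probability of error of every $g\in\G$ is at most
$$\frac1m\sum_{i=1}^m\Big(1-\frac{f_{g,\gamma}(Z_i)}{\gamma}\Big)+\frac2\gamma R_m(\F_{\G,\gamma})+\sqrt{\frac{\ln(1/\delta)}{2m}},$$
where $Z_1,\dots,Z_m$ is the sample (Theorem~5 in \cite{Gue17}, whose proof does not use the product structure). We study the middle term under two hypotheses. The first is that of \cite{Gue17,MLG18}.

\begin{hypothesis}\label{hyp:fat}
There are $K,d>0$ such that $\fat_\epsilon(\G_k)\leqslant K\epsilon^{-d}$ for all $k\in[C]$ and $\epsilon>0$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:omega}
There are a closed convex set $\Omega=-\Omega\subseteq\R^C$ and a function $b:\mathcal X\to\R^C$ such that $g(x)\in b(x)+\Omega$ for all $g\in\G$ and $x\in\mathcal X$.
\end{hypothesis}

The offset $b$ gives the second hypothesis the translation invariance of the first. It also lets us treat scores in a non-symmetric compact convex set $\Omega_0$, by taking $b\in\G$ and $\Omega=\Omega_0-\Omega_0$. We say that $\G$ has \emph{rank at most $D$} if all the vectors $g(x)$ lie in one subspace of dimension $D$.

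Margins ignore a shift common to all the scores, so lower bounds require a normalization. We call $\Omega$ \emph{centred} if $\min_ku_k\leqslant0\leqslant\max_ku_k$ for all $u\in\Omega$. This holds when the coordinates sum to zero, and when one of them is a reference fixed at zero.

\section{Decomposition of the Fat-shattering Dimension}\label{sec:decomposition}

The next definition measures how well a random vector of $\Omega$ can have a large coordinate while each given coordinate is usually small.

\begin{definition}[Effective number of categories]\label{def:effective}
For $\epsilon>0$, $C_d(\Omega,\epsilon)$ is the supremum of the numbers $W$ for which there is a finitely supported random vector $U\in\Omega$ such that $\|U\|_\infty=\epsilon$ and
\begin{equation}\label{eq:tail}
\forall k\in[C],\ \forall t>0,\qquad \Prob(|U_k|\geqslant t)\leqslant\frac1W\Big(\frac\epsilon t\Big)^d.
\end{equation}
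It is zero if $\Omega$ contains no vector of norm $\epsilon$.
\end{definition}

When it is not zero, $C_d(\Omega,\epsilon)$ lies in $[1,C]$: the value $W=1$ is always possible, and summing \eqref{eq:tail} over $k$ at $t=\epsilon$ gives $W\leqslant C$. Rescaling $U$ shows that it is non-increasing in $\epsilon$. For a subspace $V$ it does not depend on $\epsilon$, and we write $C_d(V)$. It can be estimated by the linear program
$$\Pi_p(\Omega,\epsilon)=\min\Big\{\sum_kc_k:\ c_k\geqslant0,\ \sum_kc_k|u_k|^p\geqslant\epsilon^p\text{ for all $u\in\Omega$ with }\|u\|_\infty=\epsilon\Big\}.$$
For a subspace and $p\geqslant1$, Pietsch's domination theorem \cite{Pie67} identifies $\Pi_p^{1/p}$ with the $p$-summing norm of the identity of $(V,\|\cdot\|_\infty)$.

\begin{proposition}\label{prop:weights}
We have $\Pi_d(\Omega,\epsilon)\leqslant C_d(\Omega,\epsilon)\leqslant(1+\ln C)\,\Pi_d(\Omega,\epsilon)$. If $d>2$ and $V$ is a subspace of dimension $D$, then
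$$D\leqslant C_d(V)\leqslant\min\Big\{C,\Big(\frac{dD}{d-2}\Big)^{d/2}\Big\}.$$
\end{proposition}

\begin{proof}
We may assume that $\Omega$ contains a vector of norm $\epsilon$. By the minimax theorem, $1/\Pi_p=\min_U\max_k\E|U_k/\epsilon|^p$, where $U$ ranges over the finitely supported random vectors of $\Omega$ of norm $\epsilon$. Markov's inequality then gives $C_d\geqslant\Pi_d$. Conversely, \eqref{eq:tail} with $W\geqslant1$ implies
$$\E|U_k/\epsilon|^p\leqslant\int_0^1\min\big(1,s^{-d/p}/W\big)\,ds.$$
The integral equals $(1+\ln W)/W$ for $p=d$, and is at most $\frac{d}{d-2}W^{-2/d}$ for $p=2<d$. It remains to note that $\Pi_p$ is non-decreasing in $p$, and that $\Pi_2=D$ for $V$ by the Kiefer--Wolfowitz theorem, recalled as (T5) in Appendix~\ref{app:technical}.
\end{proof}

The exponent $d/2$ is familiar from the embedding of subspaces of $L_d$ into $\ell_d^n$ \cite{BLM89}. Our bounds in terms of the rank alone involve the quantities in Table~\ref{tab:Q}.

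\begin{table}[ht]
\centering
\caption{Factors that replace the number of categories for scores of rank $D$.\label{tab:Q}}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Growth rate & $Q_-$ (lower bounds) & $Q_+$ (upper bounds)\\
\hline
$d<2$ & $D\max\{\ln D,\ \ln^{d/2}C\}$ & $D\min\{\ln C,\ \ln^{d/2}(C)\ln^{2-d}(D)\}$\\
$d=2$ & $D\ln C$ & $D\ln(C)\ln^2(D)$\\
$d>2$ & $\min\{C,D^{d/2}\}\ln C$ & $\min\{C,D^{d/2}\}\ln C$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:upper}
Let $\G$ satisfy Hypotheses~\ref{hyp:fat} and~\ref{hyp:omega}, and let $\epsilon>0$.

(a) If $d>2$, then $\fat_\epsilon(\F_\G)\lesssim K\epsilon^{-d}\,C_d(\Omega,a\epsilon)\ln C$.

(b) For every $d>0$, if $\Omega$ is a subspace of dimension $D\geqslant2$, then $\fat_\epsilon(\F_\G)\lesssim K\epsilon^{-d}Q_+$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $d>0$, there is a constant $A_0$ such that the following holds whenever $0<\epsilon\leqslant\gamma$ and $K\epsilon^{-d}\geqslant A_0\ln C$.

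(a) For every centred $\Omega$, some class $\G$ satisfying Hypotheses~\ref{hyp:fat} and~\ref{hyp:omega} has
$$\fat_{\epsilon/16}(\F_{\G,\gamma})\gtrsim K\epsilon^{-d}\,C_d(\Omega,\epsilon)\ln\big(1+C_d(\Omega,\epsilon)\big).$$

(b) If $\ln C\leqslant D\leqslant C$, some class $\G$ of rank at most $D$ satisfying Hypothesis~\ref{hyp:fat} has
$$\fat_{\epsilon/16}(\F_{\G,\gamma})\gtrsim K\epsilon^{-d}Q_-.$$
In both cases, $\mathcal X$ is finite and the scores are bounded by $3\epsilon$.
\end{theorem}

\section{Bounds on the Rademacher Complexity}\label{sec:rademacher}

Fix $C$, $K$, $d$ and $\gamma$. Let $R^*_m(\Omega)$ be the supremum of $R_m(\F_{\G,\gamma})$ over all spaces $\mathcal X$, all measures $P$ and all classes satisfying the two hypotheses with the set $\Omega$. Let $R^*_m(D)$ be the corresponding supremum over the classes of rank at most $D$ satisfying Hypothesis~\ref{hyp:fat}. With the convention $\sup\emptyset=0$, define
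\begin{align*}
\epsilon_+&=\sup\big\{\epsilon\in(0,\gamma]:\ K\epsilon^{-d}C_d(\Omega,\epsilon)\ln C\geqslant m\big\},\\
\epsilon_-&=\sup\big\{\epsilon\in(0,\gamma]:\ K\epsilon^{-d}C_d(\Omega,\epsilon)\ln(1+C_d(\Omega,\epsilon))\geqslant m\big\}.
\end{align*}

\begin{theorem}\label{thm:rademacher}
Assume that $K\gamma^{-d}\geqslant A_0\ln C$, and let $m\geqslant1$.

(a) If $d>2$, then for every centred $\Omega$,
$$\epsilon_-\lesssim R_m^*(\Omega)\lesssim\epsilon_+.$$
Moreover $\epsilon_+\lesssim\ln^{1/d}(C)\,\epsilon_-$. If $C_d(\Omega,\gamma)\geqslant C^\theta$ for some $\theta\in(0,1]$, then $\epsilon_+\leqslant\theta^{-1/d}\epsilon_-$.

(b) If $\ln C\leqslant D\leqslant C$, then with $r_\pm=\min\{1,Q_\pm K\gamma^{-d}/m\}$,
$$\gamma\,r_-^{1/\max(2,d)}\lesssim R_m^*(D)\lesssim\gamma\times
\begin{cases}
r_+^{1/2},&\text{if }d<2,\\
r_+^{1/2}\ln(e/r_+),&\text{if }d=2,\\
r_+^{1/d},&\text{if }d>2.
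\end{cases}$$
The upper bounds need neither the condition on $K\gamma^{-d}$ nor the centring.
\end{theorem}

For $d>2$, the two sides of (b) coincide. They also have the same order for $d<2$ and $D\geqslant C^\theta$, namely $\min\{\gamma,\gamma^{1-d/2}\sqrt{KD\ln(C)/m}\}$. Part (a) goes beyond the worst case over subspaces: for $d>2$, \emph{each} centred subspace $V$ of dimension at least $C^\theta$ satisfies
$$R^*_m(V)\asymp\min\Big\{\gamma,\Big(\frac{K\,C_d(V)\ln C}{m}\Big)^{1/d}\Big\},$$
with constants depending on $d$ and $\theta$. In comparison, the bounds of \cite{MLG18,FR19} are of order $\sqrt C\,m^{-1/d}$ up to logarithms, whatever $V$ is.

\begin{proof}[Proof of Theorem~\ref{thm:rademacher}]
The labels (T1)--(T6) refer to Appendix~\ref{app:technical}.

\paragraph{Upper bounds} In case (a), Theorem~\ref{thm:upper} and (T3) give, for every empirical measure $\nu$,
$$\ln\N(t,\F_{\G,\gamma},L_2(\nu))\lesssim Kt^{-d}C_d(\Omega,at)\ln C.$$
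If $\epsilon_+=\gamma$, there is nothing to prove. Otherwise, take $\epsilon\in(\epsilon_+,\gamma]$. For $t\geqslant\epsilon/a$, the right-hand side is at most $m(\epsilon/t)^d$. Hence (T1) yields
$$\hat R_m(\F_{\G,\gamma})\lesssim\epsilon+\int_{\epsilon/a}^\infty(\epsilon/t)^{d/2}\,dt\lesssim\epsilon,$$
and we let $\epsilon$ decrease to $\epsilon_+$. In case (b), the same steps give, for $0\leqslant\alpha\leqslant\gamma$,
$$\hat R_m(\F_{\G,\gamma})\lesssim\alpha+\sqrt{Q_+K/m}\int_\alpha^\gamma t^{-d/2}\,dt.$$
We may assume that $r_+<1$, and we take $\alpha=0$ if $d<2$ and $\alpha=\gamma r_+^{1/d}$ otherwise.

\paragraph{Lower bounds} Suppose that a class $\F$ $\eta$-shatters $n\geqslant1$ points. Let $P$ be uniform on $n'=\min(n,m)$ of them, and let $m_z$ count the occurrences of $z$ in the sample. This binomial variable has mean $m/n'\geqslant1$, so $\E\sqrt{m_z}\gtrsim\sqrt{m/n'}$. By Khintchine's inequality,
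$$R_m(\F)\geqslant\frac\eta m\sum_z\E\Big|\sum_{i:Z_i=z}\sigma_i\Big|\gtrsim\eta\sqrt{\min(1,n/m)}.$$
For (a), combine this with Theorem~\ref{thm:lower}(a) at any $\epsilon$ in the set defining $\epsilon_-$. For (b), use Theorem~\ref{thm:lower}(b) at $\epsilon=\gamma$ if $d\leqslant2$, and at $\epsilon=\gamma r_-^{1/d}$ if $d>2$.

Finally, let $\epsilon$ belong to the set defining $\epsilon_+$, and let $\lambda\in(0,1]$ satisfy $\ln(1+C_d(\Omega,\epsilon))\geqslant\lambda\ln C$. By monotonicity of $C_d$, the scale $\lambda^{1/d}\epsilon$ belongs to the set defining $\epsilon_-$. We can always take $\lambda=\ln2/\ln C$, and we can take $\lambda=\theta$ under the additional assumption.
\end{proof}

We close with three centred examples, for $d>2$. They use the following consequence of \eqref{eq:tail}: if every $u\in\Omega$ of norm $\epsilon$ has at least $L$ coordinates of modulus at least $\epsilon/2$, then $C_d(\Omega,\epsilon)\leqslant2^dC/L$.

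\paragraph{Normalized scores} The set $\{u:\sum_ku_k=0,\ \|u\|_1\leqslant2\}$ consists of the differences of probability vectors. Taking $U=\epsilon(e_k-e_l)$ for a random pair of distinct categories gives $C_d\geqslant C/2$ for $\epsilon\leqslant1$. This constraint brings no gain.

\paragraph{Low frequencies} Let $V$ consist of the trigonometric polynomials of degree at most $r<C/2$ without constant term, evaluated at the points $2\pi k/C$, so that $D=2r$. If $C\geqslant2\pi r$, Bernstein's inequality for the derivative gives $L\gtrsim C/r$; otherwise $L=1$ suffices. Hence $C_d(V)\asymp D$. In contrast, the nearly orthogonal label embeddings of Appendix~\ref{app:lower} have $C_d(V)\asymp\min\{C,D^{d/2}\}$.

\paragraph{Ordered categories} Let $\Omega=\{u:u_1=0,\ |u_{k+1}-u_k|\leqslant1/C\text{ for all }k<C\}$ and $\epsilon\leqslant\gamma\leqslant1/4$. Here $L\geqslant\max(1,\epsilon C/2)$, and a tent of height $\epsilon$ at a random position gives the matching lower bound $C_d(\Omega,\epsilon)\asymp\min(C,1/\epsilon)$. Thus $R_m^*(\Omega)$ is of order $(K/m)^{1/(d+1)}$, within a factor $\ln^{1/(d+1)}(C)$, whenever this number lies in $[1/C,\gamma]$. A convex constraint can therefore change the exponent of the sample size.

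\section{Conclusions}\label{sec:conclusions}

The benefit of a constraint on the scores depends on the growth rate of their fat-shattering dimensions. For $d\leqslant2$, scores of rank $D$ cost no more than $D$ free categories, up to logarithms. For $d>2$, the cost is $C_d$, which the rank does not determine.

Three gaps remain. First, when $C_d$ is smaller than every power of $C$, we only locate the logarithmic factor between $\ln(1+C_d)$ and $\ln C$. Both ends occur: duplicating categories does not increase the capacity, while Theorem~\ref{thm:lower}(b) attains $\ln C$. A further parameter of $\Omega$ is thus needed. Second, for $d\leqslant2$, the ratio $Q_+/Q_-$ can be a power of $\ln D$, and chaining adds a logarithm at $d=2$. Third, we have no characterization for general convex constraints when $d\leqslant2$. Note also that the lower bounds concern the capacity term of the guaranteed risk, and not the risk of the best learning algorithm.

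\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\PG$ be the class of pairwise differences $\delta_g(x,y,k)=\frac12(g_y(x)-g_k(x))$, where $k\neq y$. Lemma~\ref{lem:pairs} states that
\begin{equation}\label{eq:pairs}
\fat_\epsilon(\F_\G)\lesssim\fat_{a\epsilon}(\PG)\ln C.
\end{equation}
We therefore bound the dimension of $\PG$. Suppose that it $\epsilon$-shatters $n\geqslant1$ triples $(x_i,y_i,k_i)$ with levels $v_i$, and let $g^\sigma\in\G$ realize the sign pattern $\sigma$.

\medskip
(a) We average over the sign patterns, as in the comparison of shattering with Rademacher type \cite{MS04}. Set
$$u^i=\E\big[\sigma_ig^\sigma(x_i)\big]=\E\big[\sigma_i(g^\sigma(x_i)-b(x_i))\big].$$
Since $\Omega$ is convex and symmetric, $u^i\in\Omega$. Shattering gives $\frac12(u^i_{y_i}-u^i_{k_i})\geqslant\epsilon$, so $\|u^i\|_\infty\geqslant\epsilon$.

As $d>2$, (T3) and (T1) with $\alpha=(K/s)^{1/d}$ show that $\hat R_s(\G_k)\lesssim(K/s)^{1/d}$ on any $s$ points, distinct or not. Fix $k$ and $t>0$, and suppose that $I=\{i:|u^i_k|\geqslant t\}$ has $s\geqslant1$ elements. Then
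$$st\leqslant\sum_{i\in I}|u_k^i|=\E\sum_{i\in I}\operatorname{sign}(u_k^i)\,\sigma_i\,g_k^\sigma(x_i)\leqslant\E\sup_{f\in\G_k}\sum_{i\in I}\sigma_if(x_i)\lesssim s(K/s)^{1/d}.$$
Hence $s\leqslant AKt^{-d}$. Let $U=\epsilon u^J/\|u^J\|_\infty$ with $J$ uniform on $[n]$. We have $U\in\Omega$ and $|U_k|\leqslant|u_k^J|$, so \eqref{eq:tail} holds with $W=n\epsilon^d/(AK)$. Thus $n\lesssim K\epsilon^{-d}C_d(\Omega,\epsilon)$, and \eqref{eq:pairs} concludes.

\medskip
(b) For $d>2$, combine (a) with Proposition~\ref{prop:weights}. From now on, $d\leqslant2$. The proof has three steps: we express the differences through $O(D)$ scores, bound the dimension of $\PG$, and improve the power of $\ln C$ when $d<2$.

\paragraph{Step 1} Take the set $S$ and the weights $c_j$ given by (T5). Subtracting $b$ changes neither the dimensions of $\PG$ nor those of the $\G_k$, so we assume $b=0$ whenever we bound the former. On $\Omega$, the functional $u\mapsto\frac12(u_{y_i}-u_{k_i})$ has norm at most one for the Euclidean norm $(\sum_{j\in S}c_ju_j^2)^{1/2}$. Consequently, there are reals $\beta_{ij}$ such that
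\begin{equation}\label{eq:representation}
\delta_g(x_i,y_i,k_i)=\sum_{j\in S}\sqrt{c_j}\,\beta_{ij}\,g_j(x_i),\qquad\sum_{j\in S}\beta_{ij}^2\leqslant1.
\end{equation}
Let $\lambda_j^2=\sum_i\beta_{ij}^2$, ignore the indices with $\lambda_j=0$, and let $\nu_j$ put mass $\beta_{ij}^2/\lambda_j^2$ on $x_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{j\in S}\sqrt{c_j}\,\lambda_j\leqslant3\sqrt{Dn}.
\end{equation}

\paragraph{Step 2} Let $\pi_j$ map $\G_k$ to the nearest centre of a minimal $\epsilon$-cover in $L_2(\nu_j)$. The values of $(\pi_jg_j)_{j\in S}$ partition $\G$ into $N$ cells, where $\ln N\lesssim DK\epsilon^{-d}$ by (T3). The class $\{f-\pi_jf:f\in\G_j\}$ has radius at most $\epsilon$ in $L_2(\nu_j)$, and its metric entropy at scale $t<\epsilon$ is at most $AKt^{-d}$. Within a cell, the functions $\pi_jg_j$ are fixed and do not contribute to a Rademacher average. By \eqref{eq:representation}, \eqref{eq:cs} and (T1), every cell $\G'$ therefore satisfies, for $0\leqslant\alpha\leqslant\epsilon$,
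$$\E\sup_{g\in\G'}\sum_i\sigma_i\delta_g(x_i,y_i,k_i)\leqslant R:=A\sqrt{Dn}\Big(\alpha\sqrt n+\sqrt K\int_\alpha^\epsilon t^{-d/2}\,dt\Big).$$
Let $T(\G')=\{\tau\in\{-1,1\}^n:g^\tau\in\G'\}$, and discard the cells for which this set is empty. The sign $\tau_i$ is the truncation to $[-1,1]$ of $(\delta_{g^\tau}(x_i,y_i,k_i)-v_i)/\epsilon$. By the contraction principle \cite{LT91}, the variable $\max_{\tau\in T(\G')}\langle\sigma,\tau\rangle$ has mean at most $R/\epsilon$. It changes by at most $2$ when one sign is flipped, so it is subgaussian with variance factor $n$. The sets $T(\G')$ cover the cube, whence
$$n=\E\max_{\G'}\max_{\tau\in T(\G')}\langle\sigma,\tau\rangle\leqslant R/\epsilon+\sqrt{2n\ln N}.$$
Choose $\alpha=a\epsilon/\sqrt D$, with $a$ so small that the first term of $R/\epsilon$ is at most $n/2$. We obtain $n\lesssim DK\epsilon^{-d}$ if $d<2$, and $n\lesssim DK\epsilon^{-2}\ln^2D$ if $d=2$. With \eqref{eq:pairs}, this proves the case $d=2$ and the first bound in the case $d<2$.

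\paragraph{Step 3} Let $d<2$. Suppose first that, for each $j\in S$, the functions of $\G_j$ are uniformly within $t$ of a fixed function. No partition is then needed: \eqref{eq:representation}, \eqref{eq:cs} and (T1) with $\alpha=0$ give $n\epsilon\lesssim\sqrt{DnK}\,t^{1-d/2}$. By \eqref{eq:pairs}, such a class satisfies
\begin{equation}\label{eq:local}
\fat_\epsilon(\F_\G)\lesssim DKt^{2-d}\epsilon^{-2}\ln C.
\end{equation}

In general, let $n\geqslant1$ now denote the size of a set $\epsilon$-shattered by $\F_\G$, and restrict $\G$ to the descriptions of its points. Start from a ball of radius $2^lt$ containing $\G_j$, and halve the radius repeatedly by means of (T4). This gives
$$\ln\N(t,\G_j,L_\infty)\lesssim\sum_{l\geqslant1}\frac{K}{(2^lt)^d}\ln^2\Big(e^2+\frac{n(2^lt)^d}{K}\Big)\lesssim\frac K{t^d}\ln^2\Big(e^2+\frac{nt^d}K\Big).$$
Define $t$ by $nt^d/K=A_1D\ln^2D$. For a large enough constant $A_1$, the sum of these entropies over $j\in S$ is at most $n/10$. The product of the covers partitions $\G$ into at most $e^{n/10}$ cells, and one cell realizes at least $2^ne^{-n/10}$ of the sign patterns. By (T6), its margin functions $\epsilon$-shatter at least $n/4$ points. Applying \eqref{eq:local} to this cell yields
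$$n\lesssim DK\epsilon^{-2}\ln(C)\Big(\frac{KD\ln^2D}{n}\Big)^{(2-d)/d}.$$
This is $n\lesssim DK\epsilon^{-d}\ln^{d/2}(C)\ln^{2-d}(D)$, the remaining bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The position of a large score can store several bits, which maxima over suitable sets of categories read one at a time. This is the mechanism behind the logarithmic lower bounds for unions of concepts \cite{EA07} and for the graph dimension of linear classifiers \cite{DS14}. Here the stored vectors must also belong to $\Omega$ and respect Hypothesis~\ref{hyp:fat} at every scale.

For an integer $q\geqslant1$ and $W\geqslant1/2$, a \emph{$(q,W)$-codebook} is a finitely supported random family $(U^s)_{s\in\{0,1\}^q}$ of vectors of $\Omega$, of supremum norm at most $\epsilon$, with two properties:
\begin{itemize}
\item[(i)] in every realization, each $s\neq0$ has a category $\kappa(s)$ such that $U^s_{\kappa(s)}-U^s_1\geqslant\epsilon/2$ and $U^{s'}_{\kappa(s)}-U^{s'}_1\leqslant\epsilon/4$ for all $s'\neq s$;
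\item[(ii)] if $s$ is uniform and independent of the family, then $U^s$ satisfies \eqref{eq:tail}.
\end{itemize}
Lemma~\ref{lem:codebook} turns a codebook into a class for which $\fat_{\epsilon/16}(\F_{\G,\gamma})\gtrsim K\epsilon^{-d}Wq$. It remains to construct codebooks.

\medskip
(a) We may assume that $C_d(\Omega,\epsilon)\geqslant1$. Take $U$ as in Definition~\ref{def:effective}, with $W\geqslant\max\{1,C_d(\Omega,\epsilon)/2\}$. Since $\Omega$ is centred, $\max_kU_k-\min_kU_k\geqslant\epsilon$. After changing the sign of some values of $U$, which preserves \eqref{eq:tail}, there is always a category $\kappa$ with $U_\kappa-U_1\geqslant\epsilon/2$. Thus $(0,U)$ is a $(1,W)$-codebook, and this suffices if $W<16\cdot8^d$.

Otherwise, let $q\geqslant1$ be the largest integer such that $4^q\leqslant W/(4\cdot8^d)$, and let the $U^s$ be independent copies of $U$. For $s'\neq s$, the category $\kappa(s)$ is independent of $U^{s'}$. By \eqref{eq:tail} at $t=\epsilon/8$,
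$$\Prob\big(U^{s'}_{\kappa(s)}-U^{s'}_1>\epsilon/4\big)\leqslant2\cdot8^d/W.$$
Hence (i) holds with probability at least $1/2$. Conditioning on this event at most doubles probabilities. It produces a $(q,W/2)$-codebook with $q\gtrsim\ln(1+W)$.

\medskip
(b) We take for $\Omega$ the span of the vectors used, and control the rank by the last assertion of Lemma~\ref{lem:codebook}. Note that $D\geqslant2$.

\paragraph{Coordinate vectors} Let $q$ be the largest integer with $2^q-1+q\leqslant D$. Put $U^0=0$, and $U^s=\epsilon e_{\kappa(s)}$ for $s\neq0$, with distinct categories $\kappa(s)\neq1$. This is a $(q,2^q)$-codebook. It gives rank at most $D$ and $Wq\gtrsim D\ln D$. This settles the case $d\leqslant2$ when $\ln C<\max(300,2\ln D)$. It also settles the case $d>2$ when $D<300$, since $C\leqslant e^D$.

\paragraph{Nearly orthogonal embeddings} Let $r\geqslant150$, $1\leqslant q\leqslant r/64$ and $N=2^q$. There are unit vectors $(w_s)_{s\in\{0,1\}^q}$ in $\R^r$ such that, for every $s$,
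\begin{equation}\label{eq:code}
\max_{s'\neq s}|\langle w_s,w_{s'}\rangle|\leqslant\frac14,\qquad\sum_{s'\neq s}|\langle w_s,w_{s'}\rangle|^d\leqslant ANr^{-d/2}.
\end{equation}
Indeed, draw $2N$ independent uniform vectors from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given one violates the first condition with probability at most $4Ne^{-r/32}\leqslant1/4$. By Khintchine's and Markov's inequalities, it violates the second with probability at most $1/4$ for a suitable $A$. In some realization, $N$ vectors satisfy both conditions, and we keep those.

Let $B\geqslant1$ satisfy $BN\leqslant C-1$. Among the categories other than $1$, form $B$ disjoint blocks, each indexed by $\{0,1\}^q$. Choose one block uniformly at random. Let $U^s$ have coordinates $(\epsilon\langle w_{s'},w_s\rangle)_{s'}$ on this block and zero elsewhere. By \eqref{eq:code} and Markov's inequality, this is a codebook with $W\gtrsim B\min(N,r^{d/2})$. The resulting class has rank at most $B(r+q)\leqslant2Br$.

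If $d>2$ and $D\geqslant300$, take $B=1$, $r=\lfloor D/2\rfloor$ and $q=\min\{\lfloor\log_2(C-1)\rfloor,\lfloor r/64\rfloor\}$. Then $W\gtrsim\min(C,D^{d/2})$, and $q\gtrsim\ln C$ because $D\geqslant\ln C$.

If $d\leqslant2$ and $\ln C\geqslant\max(300,2\ln D)$, take $r=\lfloor\frac12\ln C\rfloor$, $q=\lfloor r/64\rfloor$ and $B=\lfloor D/(2r)\rfloor\geqslant1$. Then $BN\leqslant C^{1/2+1/128}\leqslant C-1$ and $Wq\gtrsim Dr^{d/2}\gtrsim D\ln^{d/2}C$. The better of this codebook and the coordinate one gives $Q_-$. \qed

\section{Technical Results}\label{app:technical}

We use the following known results. In (T2) and (T3), $\nu$ is any finitely supported probability measure.

\begin{itemize}
\item[(T1)] \emph{Chaining} \cite{LT91}. Let $\beta\in\R^n$ have Euclidean norm $\lambda>0$, and let $\nu$ put mass $\beta_i^2/\lambda^2$ on $z_i$. For $\alpha\geqslant0$,
$$\E\sup_{f\in\F}\sum_{i=1}^n\sigma_i\beta_if(z_i)\lesssim\lambda\Big(\alpha\sqrt n+\int_\alpha^\infty\sqrt{\ln\N(t,\F,L_2(\nu))}\,dt\Big).$$

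\item[(T2)] (Theorem~1 in \cite{MV03}.) If $\F$ is bounded by $1$ and $0<t<1$, then $\ln\N(t,\F,L_2(\nu))\lesssim\fat_{at}(\F)\ln(2/t)$.

\item[(T3)] (Theorem~1.3 in \cite{RV06}, in the form with a regular majorant proved there.) If $\fat_t(\F)\leqslant v(t)$ for all $t>0$ and $t^dv(t)$ is non-increasing, then $\ln\N(t,\F,L_2(\nu))\lesssim v(at)$ for all $t>0$.

\item[(T4)] (A weak form of Theorem~4.4 in \cite{RV06}.) If $\F$ is bounded by $1$ on a set of at most $n$ points, $v>0$ and $\fat_a(\F)\leqslant v$, then $\ln\N(1/2,\F,L_\infty)\lesssim v\ln^2(e^2+n/v)$.

\item[(T5)] Let $V\subseteq\R^C$ have dimension $D\geqslant1$. The least total mass of non-negative weights such that $\|u\|_\infty^2\leqslant\sum_kc_ku_k^2$ on $V$ is $D$ \cite{KW60}. There are also such weights with total mass at most $9D$ and support $S$ of size at most $8D$. Indeed, by \cite{BSS12}, a sum of positive semidefinite matrices of rank one and order $n$ can be reweighted so that at most $4n$ terms remain and the new sum lies between the original one and nine times it. Write $u_k=\langle p_k,\xi\rangle$ with $\xi\in\R^D$, and apply this to the matrices $c_k(p_k,1)(p_k,1)^{\top}$.

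\item[(T6)] \emph{Sauer's lemma} \cite{Sau72}. A subset of $\{-1,1\}^n$ with more than $\sum_{i<s}\binom ni$ elements shatters at least $s$ coordinates. In particular, more than $2^{n-1}$ elements give at least $n/2$ coordinates. Since $\sum_{i\leqslant n/4}\binom ni\leqslant2^ne^{-n/8}$, more than $2^ne^{-n/8}$ elements give at least $n/4$.
\end{itemize}

The first lemma is a scale-sensitive counterpart of the comparison between the graph and Natarajan dimensions \cite{BCHL95}; see \cite{Gue18,ST12} for related estimates. Its proof uses $\epsilon$-nets in the sense of \cite{HW87}.

\begin{lemma}\label{lem:pairs}
There are absolute constants $a,A>0$ such that $\fat_\epsilon(\F_\G)\leqslant A\fat_{a\epsilon}(\PG)\ln C$ for every $\G$ and $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $\F_\G$ $\epsilon$-shatter $(x_i,y_i)_{i\in[n]}$ with levels $v_i$, where $n\geqslant1$. For $I\subseteq[n]$, take $g^I$ whose margin is at most $v_i-\epsilon$ for $i\in I$ and at least $v_i+\epsilon$ for $i\notin I$. For $k\neq y_i$, let $h_g(i,k)$ be the truncation to $[0,1]$ of $(\delta_g(x_i,y_i,k)-v_i+\epsilon)/(2\epsilon)$. The margin is the minimum of the pairwise differences. Hence each $i\in I$ has a category $k_i(I)$ with $h_{g^I}(i,k_i(I))=0$, while $h_{g^I}(i,k)=1$ for all $i\notin I$ and all $k\neq y_i$. In particular, $\fat_\epsilon(\PG)\geqslant1$.

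The class $\mathcal H=\{h_g:g\in\G\}$ satisfies $\fat_t(\mathcal H)\leqslant\fat_{2\epsilon t}(\PG)$. Apply (T2) and (T1), with $\alpha$ a small absolute constant. They give a positive integer $s\leqslant A\fat_{a\epsilon}(\PG)$ such that $\hat R_s(\mathcal H)\leqslant1/16$ on every sample. We may assume that $s<n$.

For $I\neq\emptyset$, let $\mu_I$ be the uniform measure on $\{(i,k_i(I)):i\in I\}$. By symmetrization, there is an $s$-sample from $\mu_I$ on which the empirical mean of every $h\in\mathcal H$ is at least its $\mu_I$-mean minus $1/8$. Let $T(I)$ be the set of pairs in this sample, and put $T(\emptyset)=\emptyset$.

Suppose that $T(I)=T(I')\neq\emptyset$. Then $h_{g^{I'}}$ vanishes on $T(I)$, so its $\mu_I$-mean is at most $1/8$. It equals one on the pairs with $i\in I\setminus I'$, so $|I\setminus I'|\leqslant n/8$. By symmetry, $I$ and $I'$ differ in at most $n/4$ elements. Each value of $T$ is thus taken at most $2^ne^{-n/8}$ times. Since $T$ takes at most $(enC/s)^s$ values, we get $n/s\leqslant8\ln(eCn/s)$. Therefore $n\leqslant As\ln C$.
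\end{proof}

\begin{lemma}\label{lem:codebook}
Let $\epsilon\leqslant\gamma$ and $K\epsilon^{-d}\geqslant A_0\ln C$, with $A_0$ large enough in terms of $d$. Given a $(q,W)$-codebook, there is a class $\G$ on a finite set, bounded by $3\epsilon$ and satisfying Hypotheses~\ref{hyp:fat} and~\ref{hyp:omega}, such that $\fat_{\epsilon/16}(\F_{\G,\gamma})\gtrsim K\epsilon^{-d}Wq$. If the codebook has $B$ realizations, then the offset $b$ takes at most $Bq$ values.
\end{lemma}

\begin{proof}
Let $n=\lfloor2^{-d}K\epsilon^{-d}W/12\rfloor\geqslant1$. Draw $n$ independent realizations $(u^{j,s})_s$, $j\in[n]$, of the codebook. Their categories $\kappa_j(s)$ are chosen as functions of the realization. Call $\mathbf s=(s_1,\dots,s_n)\in(\{0,1\}^q)^n$ \emph{admissible} if
$$\forall k\in[C],\ \forall t>0,\qquad\big|\{j:|u_k^{j,s_j}|\geqslant t\}\big|\leqslant\tfrac12Kt^{-d}.$$
Let $\mathbf s$ be uniform, and put $t_l=2^{-l}\epsilon$ and $M_l=\frac12Kt_{l-1}^{-d}$. For $l\geqslant1$, the count at $t_l$ is binomial, with mean at most $M_l/6$ by property (ii). By Chernoff's bound, it reaches $M_l$ with probability at most $2^{-M_l}$. If this happens for no pair $(k,l)$, then $\mathbf s$ is admissible. As $M_l\geqslant\frac12 2^{(l-1)d}A_0\ln C$, we have $C\sum_l2^{-M_l}\leqslant1/4$ for $A_0$ large enough. We can thus fix realizations for which at least three quarters of the strings $\mathbf s$ are admissible.

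Let $\mathcal X=[n]\times[q]$. Define $b_1(j,l)=\epsilon/2$. For $k\neq1$, put $b_k(j,l)=0$ if $k=\kappa_j(s)$ for some $s$ whose $l$-th bit is one, and $b_k(j,l)=-2\epsilon$ otherwise. The class $\G$ consists of the functions
$$g^{\mathbf s}(j,l)=u^{j,s_j}+b(j,l),\qquad\mathbf s\text{ admissible}.$$
Hypothesis~\ref{hyp:omega}, the bound $3\epsilon$ and the assertion on $b$ hold by construction.

To check Hypothesis~\ref{hyp:fat}, note that $g_k(j,l)-g_k(j,l')$ does not depend on $g$. A set $t$-shattered by $\G_k$ therefore contains at most one point for each $j$. Let $\mathbf s$ and $\mathbf s'$ realize the two constant sign patterns on it. At each of its points, $|u_k^{j,s_j}|\geqslant t$ or $|u_k^{j,s'_j}|\geqslant t$. By admissibility, the set has at most $Kt^{-d}$ points.

Finally, give every point the label $1$. With $u=u^{j,s_j}$,
$$2f_{g^{\mathbf s}}((j,l),1)=\frac\epsilon2-\max_{k\neq1}\big(u_k-u_1+b_k(j,l)\big).$$
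By property (i), the maximum is at least $\epsilon/2$ if the $l$-th bit of $s_j$ is one, and at most $\epsilon/4$ if it is zero. The truncated margin is zero in the first case and at least $\epsilon/8$ in the second. By (T6), the admissible strings shatter at least $nq/2$ bit positions. The corresponding points are $\epsilon/16$-shattered by $\F_{\G,\gamma}$.
\end{proof}

\end{document}
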